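# Hardness of rounding for semidefinite optimization with singularity degree two

Claude

*Autonomous unpublished manuscript*

## Abstract

The rounding procedure of Mohammad-Nezhad and Terlaky for semidefinite optimization is governed by a condition number $\sigma$, the singularity degree, and an error bound constant. We show that bounding the first two does not make the problem easier. We consider instances with unique optimal solutions, $\sigma\ge1$, singularity degree at most two, and a known dual optimal slack of rank one. When the primal solution has rank one, approximating the optimal partition of these instances is polynomial-time Turing equivalent to exact semidefinite feasibility. When it has rank three, a polynomial-time rounding algorithm for them would give one for all instances. Here the input includes an interior solution, the optimal ranks, and a tolerance in binary. The main step encodes an approximate point of any nonempty rational spectrahedron in a system of quadratic equations whose unique solution has a positive semidefinite certificate of corank one.

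## 1 Introduction

For linear optimization and sufficient linear complementarity problems, polynomially many interior point iterations reveal the optimal partition. A rounding step then produces a maximally complementary solution; see Ye [21] and Illés, Peng, Roos, and Terlaky [8]. In the complementarity case the iteration bound also depends on the handicap of the matrix.

Mohammad-Nezhad and Terlaky [11, 12] developed an analogue for semidefinite optimization (SDO). Their procedure returns an exactly complementary pair with the ranks of the optimal partition. Up to factors depending on the dimensions and the data, its infeasibility at the central path parameter $\mu$ is at most
$$\max\{\mu/\sigma,\ c\,\mu^{\gamma}\},\qquad \gamma=2^{-d_s}.$$
Here $\sigma$ measures the positive eigenvalues of optimal solutions, $d_s$ is the singularity degree, and $c$ comes from Sturm's error bound [19]. A tiny $\sigma$ and a large $d_s$ are the familiar obstacles; see Sremac, Woerdeman, and Wolkowicz [18] and Pataki [15] for the role of $d_s$. It is natural to ask whether a better procedure runs in polynomial time when both obstacles are absent.

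Our benchmark is exact semidefinite feasibility (SDF). It lies in the counting hierarchy by Meiburg [10], and Tarasov and Vyalyi [20] reduced to it the comparison of numbers given by arithmetic circuits. The closest earlier result is due to Bhardwaj, Chen, and Narayanan [3]. They proved that deciding whether a given cut matrix is the unique optimum of the Max-Cut relaxation is equivalent to SDF. In that problem the maximal optimal rank is unknown. O'Donnell [14] and Raghavendra and Weitz [16] showed that low-degree sum-of-squares certificates can need exponentially many bits, but this does not bound the cost of finding a solution. We know of no earlier hardness result in which the ranks are given and both $\sigma$ and $d_s$ are under control.

In this paper, we prove two such results for instances with $\sigma\ge1$ and $d_s\le2$. Approximating the optimal partition is as hard as SDF, even if both optimal solutions have rank one. Rounding, with optimal ranks three and one, is as hard as every search problem that has polynomial-time checkable answers and is solvable in polynomial time with an SDF oracle. Both lower bounds are reductions, so they apply to all algorithms but do not separate complexity classes. The value two is where the difficulty begins, since for $d_s\le1$ the required value of $\mu$ is controlled by $\sigma$.

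The construction uses the scaled Newton iteration for the sign function [6, 13], Browder's regularization of nonexpansive maps [5], and the linearization of sum-of-squares certificates [9]. The distinction between small residuals and small distances, and the amplification of tiny numbers by short circuits, appear in the work of Etessami and Yannakakis [7] on fixed points.

Section 2 defines the computational problems. Section 3 encodes a spectrahedron by quadratic equations, and Section 4 derives the lower bounds. Section 5 contains concluding remarks.

## 2 Preliminaries

Consider the pair
$$\min\{\langle C,X\rangle \mid \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty\mid \mathcal A^*y+S=C,\ S\succeq0\},$$
where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is surjective and both problems are strictly feasible. Let $p^*$ be the optimal value. Matrix norms are Frobenius norms unless stated otherwise, and $|v|$ is the Euclidean norm of a vector.

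The ranges $\mathcal B$ and $\mathcal N$ of a maximally complementary pair $X^*,S^*$, together with $\mathcal T=(\mathcal B+\mathcal N)^\perp$, form the optimal partition. We write $n_{\mathcal B},n_{\mathcal N}$ for the dimensions and $P_{\mathcal B},P_{\mathcal N}$ for the orthogonal projectors. As in [12], $\sigma$ is the largest number such that some optimal pair satisfies $X^*\succeq\sigma P_{\mathcal B}$ and $S^*\succeq\sigma P_{\mathcal N}$.

Each optimal set has the form $\mathcal M\cap\mathbb S^n_+$, where the affine space $\mathcal M$ is defined by the linear constraints and the objective value $p^*$. Facial reduction starts from $\mathcal V=\mathbb R^n$. A step chooses $H\succeq0$ orthogonal to all members of $\mathcal M$ with range in $\mathcal V$, and replaces $\mathcal V$ by $\mathcal V\cap\ker H$. The singularity degree is the least number of steps needed to reach $\mathcal B$, respectively $\mathcal N$.

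We study two problems in the bit model. Their input consists of rational data, a rational strictly feasible solution $(X^0,y^0,S^0)$, the correct values of $n_{\mathcal B}$ and $n_{\mathcal N}$, and a rational $\epsilon>0$.

- **Identification.** Approximate $P_{\mathcal B}$ and $P_{\mathcal N}$ within $\epsilon$.
- **Rounding.** Find a rational $(X,y,S)$ with $X,S\succeq0$ and
$$XS=0,\quad \operatorname{rank}X=n_{\mathcal B},\quad \operatorname{rank}S=n_{\mathcal N},\quad |\mathcal AX-b|\le\epsilon,\quad \|\mathcal A^*y+S-C\|\le\epsilon .$$

The second problem asks for the properties that the procedure in [12] guarantees.

**Remark 1.** If the primal optimal set has singularity degree one, its exposing matrix is $\alpha C-\mathcal A^*y$ with $\alpha p^*=b^Ty$. Pairing it with $X^0$ gives $\alpha>0$, so it is a multiple of a dual optimal slack. Hence degree at most one implies $\mathcal T=\{0\}$.

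In this case, the $n_{\mathcal B}$ largest eigenvalues of the central solution $X(\mu)$ are at least $\sigma/n$, and the others are at most $n\mu/\sigma$ [12, Theorem 2]. Also $\langle P_{\mathcal N},X(\mu)\rangle\le n\mu/\sigma$, so the matrix $Q$ of leading eigenvectors satisfies $\|P_{\mathcal N}Q\|^2\le n^2\mu/\sigma^2$. The same holds for $S(\mu)$. Thus it suffices, for both problems, to take $\log(1/\mu)$ polynomial in the input length and $\log(1/\sigma)$.

SDF asks whether a rational pencil $F_0+\sum_ju_jF_j$ is positive semidefinite for some real $u$. The next lemma gives the upper bound that our lower bounds will match.

**Lemma 1.** *Identification and rounding are solvable in polynomial time with an SDF oracle.*

*Proof.* The optimal triples are described by feasibility and $\langle C,X\rangle=b^Ty$. The identity $\langle X^*,S^0\rangle+\langle X^0,S^*\rangle=\langle X^0,S^0\rangle$ bounds them by a number of polynomial bit length. Bisection on successive coordinates therefore gives an approximation $(\tilde X,\tilde y,\tilde S)$ of an optimal triple, with any error $\eta$ of polynomial bit length.

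The triples $\tau(X^*,y^*,S^*)$ with $\tau\ge1$ also have a semidefinite description. Add to it $0\preceq P\preceq I$, $P\preceq X$, and $\operatorname{tr}P=n_{\mathcal B}$. The resulting system is feasible and forces $P=P_{\mathcal B}$. So bisection approximates $P_{\mathcal B}$, and likewise $P_{\mathcal N}$.

Apply pivoted Gram–Schmidt, without normalization, to select $n_{\mathcal B}$ columns from the first approximation and then $n_{\mathcal N}$ from the second. A nonzero projector has a column of norm at least $n^{-1/2}$, and projecting out that column leaves a projector. Thus each step multiplies the error by at most $n^{O(1)}$. We obtain rational projectors $P,P'$ with the correct ranks, $PP'=0$, and error $n^{O(n)}\eta$. For a suitable $\eta$, the triple $\big(P(\tilde X+2\eta I)P,\ \tilde y,\ P'(\tilde S+2\eta I)P'\big)$ solves the rounding problem. □

Conversely, a whole oracle computation fits into one spectrahedron. We use Ramana's theorem of the alternative [17]: from a pencil $F$ one can compute, in polynomial time, a pencil $F'$ that is feasible exactly when $F$ is infeasible.

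**Lemma 2.** *Fix a polynomial-time algorithm with an SDF oracle, whose output $o\in\{\pm1\}^M$ has a length known in advance. From its input one can compute, in polynomial time and without the oracle, a rational affine space $\mathcal L\subseteq\mathbb S^N$ such that $\mathcal F=\mathcal L\cap\mathbb S^N_+$ is nonempty and $2Y_{ii}-1=o_i$ for all $Y\in\mathcal F$ and $i\le M$.*

*Proof.* Unroll the algorithm into a circuit of NAND gates and oracle gates. Let the circuit compute $F'$ along with each query $F$. After padding, the entries of both pencils are fixed integer combinations of wire values.

Introduce a variable in $[0,1]$ for every wire, and fix the input wires. For a NAND gate with inputs $w',w''$ and output $w$, impose $w\ge1-w'$, $w\ge1-w''$, and $w\le2-w'-w''$. For an oracle gate with output $w$, impose
$$wF_0+\sum_ju_jF_j\succeq0,\qquad (1-w)F'_0+\sum_ju'_jF'_j\succeq0.$$
These two conditions are solvable exactly when $w$ is the answer to the query. They contain products $r=w'u$ of an earlier wire and a real variable. For $w'\in\{0,1\}$, such a product is expressed, with a new variable $\tau$, by
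$$\begin{bmatrix}w'&r\\ r&\tau\end{bmatrix}\succeq0,\qquad \begin{bmatrix}1-w'&u-r\\ u-r&\tau\end{bmatrix}\succeq0 .$$
By induction on the gates, the system is feasible and all its solutions have the correct wire values. Write it in standard form with the output wires as the first diagonal entries. □

## 3 Rigid quadratic systems

A list of integer quadratic forms in $x_0,\dots,x_{\nu-1}$ is a *rigid system* if it has a common zero $x^*$ with $x_0^*=1$, and its real span contains a positive semidefinite form $\Omega$ with kernel $\mathbb Rx^*$. Then $x^*x^{*T}$ is the only matrix $U\succeq0$ with $U_{00}=1$ that is orthogonal to the list.

Rigidity is preserved when we add an equation valid at $x^*$. It is also preserved when we *append* a rational linear form $f$, that is, add a variable $y$ and the equation $(y-f)^2=0$. Denominators in equations are always cleared.

### 3.1 From certificates to quadratic equations

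A *circuit* starts from $g_0=1$ and inputs $w$. Each further gate $g_i$ is a sum, difference, or product of two earlier gates. A gate is *constant* if it is built from $g_0$ alone. A rational number is *succinct* if it is given as a quotient of two constant gates. Arithmetic operations on succinct numbers add only a bounded number of gates.

Let $\xi$ be independent indeterminates, one for each gate, including the inputs. Let $G_i(\xi)$ be polynomials, called *axioms*. We write $f\sqsubseteq g$ if
$$g-f=\sum_jq_j^2+\sum_ir_iG_i$$
for real polynomials $q_j,r_i$. The *degree* of this certificate is the largest degree of a summand. Its coefficients are unrestricted. Adding certificates with nonnegative weights does not raise the degree.

**Lemma 3.** *Fix $d$. Suppose we are given a circuit, a partition of its inputs into $k$ blocks, and axioms of degree at most $d$ with succinct coefficients. Assume that for some real input $w^*$:*

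1. *every block of $w^*$ is a unit vector;*
2. *the axioms vanish at the gate values $g^*=g(w^*)$;*
3. *$|w-w^*|^2\sqsubseteq0$ has a certificate of degree at most $d$.*

*Then one can compute in polynomial time a rigid system with zero $x^*=(1,w^*,\dots)$, together with an integer $R=|x^*|^2\le\nu$. Neither $w^*$ nor the certificate is needed for the computation.*

*Proof.* Clear denominators in the axioms. Extend the circuit to compute every monomial $g^\alpha$ of degree at most $d$ in the original gates, and every product $\rho\, g^\alpha$ with $\rho$ a coefficient of an axiom. In a product with a constant factor, list that factor first.

*Step 1: the multiplication equations.* Start with the variables $(x_0,w)$ and their intended values $(1,w^*)$. For a linear form $f$, put $f^*=f(x^*)$ and $\bar f=f-f^*x_0$. A tuple $u$ of linear forms is a *unit tuple* if $|u^*|=1$.

To multiply a unit tuple $u$ by one of its coordinates $f$, we introduce variables $y$ with $y^*=f^*u^*$ and the equations
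$$|u|^2=x_0^2,\qquad |y|^2=f^2,\qquad y\cdot u=fx_0,\qquad x_0y=fu. \tag{1}$$
Modulo their span,
$$|y-f^*u|^2=\bar f^{\,2},\qquad x_0(y-f^*u)=\bar f u. \tag{2}$$

*Step 2: evaluation of the circuit.* We maintain a unit tuple with one distinguished coordinate $a_j$, called a *register*, for each gate processed so far. The registers satisfy $a_j^*=\kappa g_j^*$ with a common $\kappa>0$. Initially $\kappa=1/(k+1)$. The tuple consists of $\kappa w$ and $(k+1)^2-k$ copies of $\kappa x_0$, one of which is $a_0$.

To process a gate, first replace each register by nine copies of one third of it. Keep one copy as the register and call the others spare. Below, $a$ and $\kappa$ refer to the situation after this replacement.

For a gate $g_j\pm g_l$, replace four spare coordinates $(a_j,a_j,a_l,a_l)$ by $(a_j+a_l,\ a_j-a_l)$. This preserves the norm and supplies the new register.

For a gate $g_jg_l$, let $f=(f_0,f_1)$ be spare copies of $a_0$ and $a_j$. Write the tuple as $(f,a,b)$, pad $b$ with zeros, and regard $b$ as a vector of quaternions. Multiply the tuple by $f_0$ and by $f_1$ using (1). Representing products by the new variables, form the tuple
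$$\big(f\otimes f,\ \ a,\ \ f\otimes a,\ \ (1+f_0\mathbf i+f_1\mathbf j)\,b\big).$$
Its squared norm at $x^*$ is $|f^*|^4+(1+|f^*|^2)(1-|f^*|^2)=1$. The new registers are $f_0a$ and $f_1a_l$, with scale $\kappa^2$.

Quaternion multiplication preserves the number of coordinates of $b$. Each gate therefore lengthens the tuple by at most a constant times the number of registers, and the construction has polynomial size.

*Step 3: the axioms.* Let $a_\alpha$ and $a_{\rho,\alpha}$ be the final registers of $g^\alpha$ and $\rho g^\alpha$. Add the equations
$$a_\alpha a_{\alpha'}=a_0a_{\alpha+\alpha'},\qquad a_0\sum_\alpha a_{\rho_\alpha,\alpha+\alpha'}=0. \tag{3}$$
The first is added whenever $\deg\xi^{\alpha+\alpha'}\le d$. The second is added for every axiom $G=\sum_\alpha\rho_\alpha\xi^\alpha$ and every $\alpha'$ with $\deg(\xi^{\alpha'}G)\le d$. All these equations hold at $x^*$.

*Step 4: rigidity.* The positive semidefinite forms with kernel $\mathbb Rx^*$ are a relatively open convex set. Suppose that the span of our equations misses it. By separation, some linear functional $D$ on quadratic forms vanishes on the equations and is positive on that set.

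Let $V$ be the space of linear forms vanishing at $x^*$. Then $D(f^2)\ge0$ on $V$, so
$$\mathcal K_1=\{f\in V\mid D(f^2)=0\},\qquad \mathcal K_0=\{f\in\mathcal K_1\mid D(fx_0)=0\}$$
are subspaces. By Cauchy–Schwarz, $D(fh)=0$ for $f\in\mathcal K_0$ and every linear form $h$. Hence (2) gives, for both $i=0$ and $i=1$,
$$\bar f\in\mathcal K_i\quad\Longrightarrow\quad y_j-f^*u_j\in\mathcal K_i\ \text{ for all }j. \tag{4}$$

We claim that throughout Step 2 the following hold modulo $\mathcal K_0$:

- the register of an input $w_j$ is $\kappa w_j$;
- the register of a constant gate $g_j$ is $\kappa g_jx_0$;
- the register of a product $g_jg_l$ with constant $g_j$ is $g_ja_l$.

Indeed, by induction $\bar f_0\in\mathcal K_0$. By (4), each operation then multiplies all old registers, modulo $\mathcal K_0$, by the same number as it multiplies $\kappa$. A sum or difference of constant gates clearly satisfies the claim. If $g_j$ is constant, then $\bar f_1\in\mathcal K_0$. By (4), the variable representing $f_1a_l$ is congruent to $g_j$ times the variable representing $f_0a_l$. This proves the claim.

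Define a linear functional on polynomials of degree at most $d$ by $E(\xi^\alpha)=D(a_0a_\alpha)$. By the claim and (3), $E$ vanishes on all multiples of axioms of degree at most $d$. For $q=\sum q_\alpha\xi^\alpha$ of degree at most $d/2$, we have $E(q^2)=D\big((\sum q_\alpha a_\alpha)^2\big)$. This is nonnegative if $q(g^*)=0$.

Now consider the certificate $-|w-w^*|^2=\sum q_j^2+\sum r_iG_i$. Evaluation at $g^*$ shows that every $q_j(g^*)=0$. Applying $E$ gives $a_j-w_j^*a_0\in\mathcal K_1$ for each input. By the claim, $\bar w_j\in\mathcal K_1$.

Since $\bar y_j=(y_j-f^*u_j)+f^*\bar u_j$, induction with (4) extends this to all variables. Thus $\mathcal K_1=V$, which contradicts the positivity of $D$.

*Step 5: the norm.* Every variable is a coordinate of a known unit tuple. This is clear for $x_0$ and the inputs. For the variables $y$ in (1), replace the coordinate $f$ of $u$ by $y$. For each variable, append the other coordinates of its tuple. Then $|x^*|^2$ equals the number of variables before this step. □

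### 3.2 A rational approximation of the absolute value

We shall express semidefiniteness through the absolute value function. Selecting the correct root of $r^2=z^2$ by an inequality could create a tiny positive eigenvalue. We therefore use a rational approximation, and certify that its Lipschitz constant is very close to one.

For $\theta>0$, the inverse stereographic projection
$$(v',h')=\Theta_\theta(v):=\frac{(2\theta v,\ \theta^2-|v|^2)}{\theta^2+|v|^2}$$
satisfies
$$|v'|^2+h'^2=1,\qquad \theta v'=(1+h')v,\qquad v\cdot v'=\theta(1-h'). \tag{5}$$
Take (5) as axioms. Let a star denote the value at a real solution, and write $\Delta f=f-f^*$. Expanding modulo (5) gives
$$(1+h')(1+h'^*)|\Delta v|^2=\theta^2(2-2v'\cdot v'^*-2h'h'^*)=\theta^2\big(|\Delta v'|^2+(\Delta h')^2\big).$$
Moreover,
$$4-(1+h')(1+h'^*)=2(1-h'^*)+\tfrac12(1+h'^*)\big(|v'|^2+(1-h')^2\big)$$
modulo (5). Consequently,
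$$|\Delta v'|^2+(\Delta h')^2\sqsubseteq4\theta^{-2}|\Delta v|^2. \tag{6}$$

Let $\ell\ge5$, $t=2^{-2^\ell}$, and $K=2\ell+4$. Define
$$\theta_k=2^{-2^{\ell-k}}\quad(0\le k\le\ell),\qquad \theta_k=1-2^{-2^{k-\ell}}\quad(\ell\le k\le K).$$
These numbers satisfy
$$\theta_{k+1}^2\le\frac{2\theta_k}{1+\theta_k^2}. \tag{7}$$
For $k<\ell$, the left side is $\theta_k$. For $k\ge\ell$, the right side is at least $1-(1-\theta_k)^2=\theta_{k+1}$.

Define rational functions of a real variable $z$ by
$$(s,h_0)=\Theta_2(z),\qquad v_0=(s,t^2h_0),\qquad (v_{k+1},h_{k+1})=\Theta_{\theta_k}(v_k)\quad(0\le k<K), \tag{8}$$
and put
$$\varphi=\prod_{k<K}\frac{\theta_k^2+|v_k|^2}{2\theta_k}.$$

We need two identities. First, let $\pi\in\mathbb R^4$ be the product of the quaternions $t^{-16}(\theta_k+v_{k,1}\mathbf i+v_{k,2}\mathbf j)$ for $k<K$. The factor $t^{-16}$ makes all coefficients integers. For a succinct $\omega>0$ we have
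$$\varphi=\omega|\pi|^2,\qquad v_0=\varphi\,v_K. \tag{9}$$

Second, put $e_k=|v_k|^2-\theta_k^4$. Apply the identity $(y+l)^2=(1+l)^2y-(1-y)(y-l^2)$ with $y=|v_k|^2$ and $l=\theta_k^2$, and divide by $(y+l)^2$. This gives
$$e_{k+1}=\Big(1-\frac{\theta_{k+1}^4(1+\theta_k^2)^2}{4\theta_k^2}\Big)|v_{k+1}|^2+\frac{\theta_{k+1}^4}{4\theta_k^4}(1+h_{k+1})^2(1-|v_k|^2)\,e_k .$$
The first coefficient is nonnegative by (7). Also $e_0=(1-t^4)s^2$, $1-|v_0|^2=(1-t^4)h_0^2$, and $1-|v_k|^2=h_k^2$ for $k\ge1$. Unrolling the recurrence yields
$$\beta^2-h_K^2=\sum_{j=0}^{2K}\omega_j\zeta_j^2,\qquad \beta:=\sqrt{1-\theta_K^4}\le2t^8. \tag{10}$$
The numbers $\omega_j\ge0$ and $\beta^2$ are succinct. Each $\zeta_j$ is a product $r\prod_{i=k}^{K-1}h_i(1+h_{i+1})$, where $r=s$ if $k=0$, and $r$ is a coordinate of $v_k$ otherwise.

Thus $\pi$ and $\zeta$ are computed from $s$, the $h_k$, and the $v_k$ with $k\ge1$ by a circuit of size polynomial in $\ell$. Regard all these quantities, and $z$, as indeterminates. The symbols $v_0$ and $\varphi$ abbreviate $(s,t^2h_0)$ and $\omega|\pi|^2$. The *scalar axioms* are (5) for each projection in (8), the equation $v_0=\varphi v_K$, and the first equation of (10).

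**Lemma 4.** *For every real $z$ we have $\big|\varphi(z)-|z|\big|\le|z|^3+2t^2$. For every real $z^*$, the scalar axioms give certificates of*
$$(\Delta\varphi)^2\sqsubseteq(1+t)(\Delta z)^2,\qquad (\Delta f)^2\sqsubseteq t^{-6}(\Delta z)^2, \tag{11}$$
*where $f$ is $s$, some $h_k$, or a coordinate of some $v_k$. Their degree is bounded by an absolute constant.*

*Proof.* By (9) and (10), and since $|v_0|\le1$,
$$|v_0|\le\varphi\le|v_0|(1-\beta^2)^{-1/2}\le|v_0|+\beta^2 .$$
Together with $|s|\le|v_0|\le|s|+t^2$ and $|s-z|\le|z|^3$, this proves the first assertion. It also gives $\varphi^2\le2$.

By (6), $|\Delta v_0|^2\sqsubseteq(\Delta s)^2+(\Delta h_0)^2\sqsubseteq(\Delta z)^2$. Chaining (6) uses only nonnegative combinations of certificates, and
$$\prod_{k<K}\frac2{\theta_k}\le4^Kt^{-2}\le t^{-3}.$$
This proves the second inequality in (11).

Write $h=h_K$. Modulo $v_0=\varphi v_K$ and $|v_K|^2=1-h^2$, we have
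$$|\Delta v_0|^2=\varphi\varphi^*|\Delta v_K|^2+(1-h^2)(\Delta\varphi)^2-\varphi^*(h+h^*)\,\Delta h\,\Delta\varphi .$$
The first term on the right is a sum of squares by (9). By (10), $h^2\sqsubseteq\beta^2$ and $(h+h^*)^2\sqsubseteq4\beta^2$. Apply $AB\sqsubseteq\beta A^2+B^2/(4\beta)$ to the last term, with $A=\Delta\varphi$. We obtain
$$(1-2\beta)(\Delta\varphi)^2\sqsubseteq|\Delta v_0|^2+2\beta(\Delta h)^2\sqsubseteq(1+4t^2)(\Delta z)^2.$$
Finally, $(1+4t^2)/(1-4t^8)\le1+t$. □

### 3.3 Encoding a spectrahedron

We now apply $\varphi$ to symmetric matrices. Lemma 4 turns a contraction argument into the certificate required by Lemma 3.

**Theorem 1.** *Let $\mathcal F=\mathcal L\cap\mathbb S^N_+$ be nonempty, where $\mathcal L$ is a rational affine space, and let $\eta>0$ be rational. In polynomial time one can compute a rigid system and an integer $R=|x^*|^2\le\nu$ with the following property. For some matrix $Y^*$ within distance $\eta$ of $\mathcal F$, designated coordinates of $x^*$ are*
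$$(\chi_i^*,\psi_i^*)=\Theta_1(2Y^*_{ii}-1),\qquad i=1,\dots,N.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Recall that a scalar function with Lipschitz constant $L$ acts on symmetric matrices with Lipschitz constant $L$ in the Frobenius norm. For a symmetric $W$, let $W_-\succeq0$ be its negative part and $\operatorname{abs}(W)=W+2W_-$.

*Choice of the precision.* For $0<\delta<1$, the contraction $W\mapsto\Pi\big((1-\delta)\operatorname{abs}(W)\big)$ has a fixed point $W=W_\delta\in\mathcal L$. Take $Y^0\in\mathcal F$. The matrix
$$(1-\delta)\operatorname{abs}(W)-W=2(1-\delta)W_--\delta W$$
is orthogonal to $Y^0-W$. Since $\langle W_-,Y^0-W\rangle\ge\|W_-\|^2$, it follows that
$$2(1-\delta)\|W_-\|^2\le\delta\langle W,Y^0-W\rangle .$$
Hence $\|W_\delta\|\le\|Y^0\|$, and every accumulation point of $W_\delta$ as $\delta\to0$ lies in $\mathcal F$. For all sufficiently small $\delta$, therefore,
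$$\operatorname{dist}(W_\delta,\mathcal F)\le\eta/2,\qquad 2N\big(\delta\|W_\delta\|^3+2\delta^2\big)\le\eta/2. \tag{12}$$

Condition (12) is an existential formula in $\delta$ of polynomial length and bounded degree. To see this, write positive semidefinite matrices as Gram matrices and $W_\delta$ as a difference of two complementary ones.

Quantifier elimination [2, Theorem 14.16] replaces this formula by sign conditions on univariate integer polynomials. If there are $k$ quantified variables and the coefficients have $\tau$ bits, the new coefficients have $\tau2^{O(k)}$ bits. By Cauchy's root bound, (12) holds for all $0<\delta\le2^{-2^{\ell-1}}$, where $\ell\ge5$ is a fixed polynomial in the input length. The same argument is used in [4, Theorem 5.1]. Fix this $\ell$, and take $\delta=\sqrt t$.

*The fixed point.* By Lemma 4, the map
$$Y\mapsto\Pi\big((1-\delta)\delta^{-1}\varphi(\delta Y)\big)$$
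has Lipschitz constant at most $(1-\delta)\sqrt{1+t}\le1-\delta/2$. Let $Y^*$ be its fixed point. The map moves $W_\delta$ by at most $\delta^{-1}N(\delta^3\|W_\delta\|^3+2\delta^4)$. By (12), $\|Y^*-W_\delta\|\le\eta/2$, and so $\operatorname{dist}(Y^*,\mathcal F)\le\eta$.

*The axioms.* Replace each scalar indeterminate other than $z$ by an $N\times N$ matrix of indeterminates. The entries of $s$, the $h_k$, and the $v_k$ with $k\ge1$ are circuit inputs. The entries of $\pi_j$ and $\zeta_j$ are gates, computed by matrix arithmetic. Put
$$\Phi=\omega\sum_{j=1}^4\pi_j^T\pi_j,\qquad Y=\Pi\big((1-\delta)\delta^{-1}\Phi\big),$$
and substitute $\delta Y$ for $z$.

As axioms, require that all these matrices are symmetric, commute pairwise, and satisfy the scalar axioms. Add scalar inputs $(\chi_i,\psi_i)$ with the axioms (5) for $\Theta_1(2Y_{ii}-1)$.

All axioms hold when the rational functions are evaluated at $\delta Y^*$. At that point the rows of $[s,\ h_0]$, the rows of $[v_{k,1},\ v_{k,2},\ h_k]$ for $k\ge1$, and the pairs $(\chi_i,\psi_i)$ are unit vectors. This verifies the first two hypotheses of Lemma 3.

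*The certificate.* Let $u$ be a unit eigenvector of $\delta Y^*$ with eigenvalue $z^*$. Substitute the matrices into the certificates (11) for this $z^*$, and multiply by $u^T$ and $u$. Reordering and transposing factors changes the result only by multiples of axioms of bounded degree.

A square $q^2$ thus becomes the sum of squares $|qu|^2$. Moreover, if the matrix $F$ corresponds to $f$, then $(F-f(z^*)I)u=(F-F^*)u$. Summing over an orthonormal eigenbasis gives
$$\|\Delta\Phi\|^2\sqsubseteq(1+t)\delta^2\|\Delta Y\|^2,\qquad \|\Delta F\|^2\sqsubseteq t^{-6}\delta^2\|\Delta Y\|^2 \tag{13}$$
for every input matrix $F$.

The linear part of $\Pi$ is an orthogonal projector, so
$$\|\Delta Y\|^2\sqsubseteq(1-\delta)^2\delta^{-2}\|\Delta\Phi\|^2\sqsubseteq(1-\delta)^2(1+t)\|\Delta Y\|^2 .$$
The last factor is less than one, and hence $\|\Delta Y\|^2\sqsubseteq0$. By (13) and (6), the full input vector satisfies $|w-w^*|^2\sqsubseteq0$ in bounded degree. Lemma 3 now applies. □

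**Remark 2.** The map $\Theta_1$ is 2-Lipschitz and $\Theta_1(\pm1)=(\pm1,0)$. For the spectrahedron of Lemma 2, we therefore have
$$\big|(\chi_i^*,\psi_i^*)-(o_i,0)\big|\le4\eta,\qquad i\le M. \tag{14}$$

## 4 Lower bounds for identification and rounding

Call an SDO instance *tame* if it has the following properties:

- the data are integers, and $(I,0,I)$ is the central solution for $\mu=1$;
- the primal and dual optimal solutions are unique, and $n_{\mathcal N}=1$;
- $\sigma\ge1$;
- both optimal sets have singularity degree at most two.

### 4.1 Construction of tame instances

The following lemma converts a rigid system, or a block version of one, into a tame instance.

**Lemma 5.** *Let integer matrices $B^j\in\mathbb S^\nu$ and an integer $R=O(\nu)$ be given. Assume that $U^*$ is the only matrix $U\succeq0$ with $U_{00}=1$ and $\langle B^j,U\rangle=0$ for all $j$. Assume further that $\operatorname{tr}U^*=R$, that the positive eigenvalues of $U^*$ are at least one, and that the span of the $B^j$ contains some $\Omega\succeq0$ whose kernel is the range of $U^*$.*

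*Then one can compute in polynomial time a tame instance, its optimal value, and its dual optimal solution, such that $U^*$ is the leading block of $X^*$ and $n_{\mathcal B}=\operatorname{rank}U^*$.*

*Proof.* Pad $U^*$ with zero rows and columns, adding the equations $U_{ii}=0$ for them, until $\nu-R+1=2k^2$ for an integer $k\ge1$. Then add $I-Re_0e_0^T$ to the list. The hypotheses are preserved.

Let $n=\nu+2$, with indices $0,\dots,\nu+1$. Write $U$ for the leading $\nu\times\nu$ block of $X$, and put $\vartheta=X_{\nu\nu}$. Consider
$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad X_{00}=1,\quad \langle B^j,U\rangle=\vartheta\operatorname{tr}B^j,\quad X_{0,\nu+1}=k(1-\vartheta),\quad X\succeq0. \tag{15}$$
Remove redundant equations and clear denominators. Since $X=I$ is feasible and $C=I$, the triple $(I,0,I)$ is central.

Let $f=e_{\nu+1}-ke_0$. The equations give $\operatorname{tr}U+\vartheta=R+2k^2\vartheta$, and hence
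$$\operatorname{tr}X=R+k^2+f^TXf .$$
So $ff^T$ is a dual feasible slack with value $R+k^2$. Define $J$ by $Ju=(u,0,ku_0)$. The matrix $X^*=JU^*J^T$ is feasible and $X^*f=0$. Both are therefore optimal.

For the primal optimal set, use $ff^T$ in the first facial reduction step. If $X$ satisfies the linear equations and $Xf=0$, then $X_{0,\nu+1}=k$. Thus $\vartheta=0$ and $\langle B^j,U\rangle=0$. The matrix $\operatorname{diag}(\Omega,1,0)$ completes the reduction in a second step. If also $X\succeq0$, then $U=U^*$ and $X=X^*$.

For the dual optimal set, use $X^*$ in the first step. Let $S=I-\mathcal A^*y$ satisfy $b^Ty=p^*$ and $SX^*=0$. The form of (15) shows that the last column of $S$ is $(S_{0,\nu+1},0,\dots,0,1)^T$. The equation $SX^*e_0=0$ forces this column to be $f$. Since $I$ is primal feasible, $\operatorname{tr}S=n-p^*=|f|^2$.

Thus $S-ff^T$ has trace zero and a zero last column. It follows that $S$ is orthogonal to
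$$H=(e_0+ke_{\nu+1})(e_0+ke_{\nu+1})^T+\sum_{i=1}^{\nu}e_ie_i^T .$$
The kernel of $H$ is $\mathbb Rf$, so $H$ completes the reduction. If $S\succeq0$, then $S=ff^T$.

Finally, $J^TJ\succeq I$ and $|f|\ge1$ give $\sigma\ge1$. □

### 4.2 Identification

**Theorem 2.** *Identification on tame instances with $n_{\mathcal B}=n_{\mathcal N}=1$ and $\epsilon=1/(3n)$ is polynomial-time Turing equivalent to SDF. This remains true if the optimal value and the dual optimal solution are given.*

*Proof.* One direction is Lemma 1. For the other, apply Lemma 2 to the algorithm that asks one query and returns the answer as $o_1\in\{\pm1\}$. Apply Theorem 1 with $\eta=1/8$, and then Lemma 5 with $U^*=x^*x^{*T}$.

The resulting instance has $X^*=p^*P_{\mathcal B}$ with $0<p^*\le n$. The entry of $X^*$ indexed by $x_0$ and $\chi_1$ is $\chi_1^*$, which is within $1/2$ of $o_1$ by (14). The corresponding entry of $P_{\mathcal B}$ has sign $o_1$ and absolute value at least $1/(2n)$. An approximation within $1/(3n)$ therefore decides the query. □

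### 4.3 Rounding

A rounded solution need not be close to the optimal set, so a further argument is needed. A *checkable search problem* asks, for each admissible input, for a witness of polynomial length satisfying a polynomial-time decidable relation. Admissibility is a promise and need not be decidable.

**Theorem 3.** *Every checkable search problem solvable in polynomial time with an SDF oracle reduces in polynomial time to one instance of rounding. That instance is tame and has $n_{\mathcal B}=3$ and $n_{\mathcal N}=1$. Its tolerance $\epsilon$ has polynomial bit length.*

*Proof.* Write the checking algorithm as a NAND circuit with wire values $\pm1$, where $1$ means true. A gate with inputs $o_j,o_l$ and output $o_i$ is correct exactly when $o_j+o_l+2o_i-o'=1$ for some $o'\in\{\pm1\}$. Fixing the input and the accepting output gives an integer system
$$Ho=h,\qquad o\in\{\pm1\}^M. \tag{16}$$
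Every solution contains a witness. The rows of $H$ have $\ell_1$-norm at most five, and $|h_j|\le1$. The oracle algorithm extends to one that solves (16).

Apply Lemma 2 and Theorem 1 to that algorithm, and add the valid equations $\chi_i^2+\psi_i^2=x_0^2$. With $\chi,\psi$ restricted to the indices $i\le M$, put
$$\Psi(x)=10^4\big(|\psi|^2+|H\chi-hx_0|^2\big).$$
By (14), we can choose $\eta$ so that $\Psi(x^*)\le1$. Append the coordinates of $100\psi$ and $100(H\chi-hx_0)$. The system remains rigid, and now $|x^*|^2=R+\Psi(x^*)$.

Impose linear equations saying that
$$U=\operatorname{diag}(Z,Z,u),\qquad u=3Z_{00}-2\langle\Psi,Z\rangle,$$
and that $Z$ is orthogonal to the forms of the rigid system. Their only positive semidefinite solution with $U_{00}=1$ is
$$U^*=\operatorname{diag}\big(x^*x^{*T},\ x^*x^{*T},\ 3-2\Psi(x^*)\big).$$
It has rank three, trace $2R+3$, and positive eigenvalues at least one. The span of the equations contains $\operatorname{diag}(\Omega,\Omega,0)$. Lemma 5 gives a tame instance with $n_{\mathcal B}=3$.

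Let $\tau=1/(100\operatorname{tr}\Psi)\le10^{-6}$. By rational linear algebra, choose $\epsilon$ of polynomial bit length so that $|\mathcal AX-b|\le\epsilon$ puts $X$ within distance $\tau$ of some $X'$ with $\mathcal AX'=b$.

Let $X$ be any rounded solution. The equations expressing the block pattern have trace zero, so they are unchanged in (15). To make the remaining equations exact, we also include in (15) the constraints
$$X_{i\nu}=0\qquad(i\ne\nu). \tag{17}$$
These hold at $I$ and at $X^*$. The proof of Lemma 5 must be adjusted only in its dual step, where $S_{\nu,\nu+1}$ would become free. We avoid this by imposing (17) only for $i<\nu$, and then that proof applies verbatim. We choose $\epsilon$ for this instance.

The leading $(\nu+1)\times(\nu+1)$ block of $X'$ is now $\operatorname{diag}(Z,Z,u,\ldots,\vartheta)$ on the indicated indices. The second copy of $Z$ will force $Z$ to be almost of rank one. To control $\vartheta$, we arrange that Lemma 5 pads $U^*$ with at least one zero row, and we list $U_{ij}=0$ for every padded index $i$ and every $j\ne i$. A padded diagonal entry equals $\vartheta$ in (15). Hence $X'$ has the principal submatrix
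$$\operatorname{diag}(Z,Z,u,\vartheta,\vartheta).$$

Since $X\succeq0$ has rank three, Weyl's inequality and interlacing show that this submatrix has all eigenvalues at least $-\tau$, and at most three eigenvalues above $\tau$. As $Z_{00}=1$, the two copies of $Z$ supply two eigenvalues that are at least one. Consequently,
$$|\vartheta|\le\tau,\qquad u\ge-\tau,\qquad \|Z-xx^T\|_2\le\tau$$
for some vector $x$ with $x_0>0$, where $\|\cdot\|_2$ is the spectral norm.

The equation $u-3Z_{00}+2\langle\Psi,Z\rangle=0$ has trace $2\operatorname{tr}\Psi-2$. Its version in (15) therefore gives
$$\langle\Psi,Z\rangle\le\tfrac12(3+\tau)+\tau\operatorname{tr}\Psi,\qquad \Psi(x)\le\langle\Psi,Z\rangle+\tau\operatorname{tr}\Psi<2 .$$
So at $x$, all coordinates of $\psi$ and of $H\chi-hx_0$ have absolute value below $0.015$. Similarly, $|x_0-1|\le\tau$ and $|\chi_i^2+\psi_i^2-1|\le3\tau$.

Each $\chi_i$ is therefore within $0.001$ of its sign $o_i$. Every coordinate of the integer vector $Ho-h$ has absolute value at most $0.005+0.015+\tau<1$, so $o$ solves (16). Finally, the entry of $X$ indexed by $x_0$ and $\chi_i$ is within $2\tau$ of $x_0\chi_i$. Its sign is $o_i$, so the witness can be read from $X$. □

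**Corollary 1.** *If rounding is solvable in polynomial time on tame instances with $n_{\mathcal B}=3$, then it is solvable in polynomial time on all instances, whatever their ranks, condition numbers, and singularity degrees.*

*Proof.* The conditions on a rational rounded solution can be checked in polynomial time. Apply Lemma 1 and Theorem 3. □

**Remark 3.** Such an algorithm would have consequences outside optimization. Polynomial identity testing reduces to SDF by [1, 20]. By fixing one variable at a time, an SDF oracle therefore finds a small integer point at which a given nonzero symbolic determinant does not vanish. This point is a checkable witness. A deterministic polynomial-time rounding algorithm for tame instances, run with a time limit, would thus give a deterministic polynomial-time identity test for symbolic determinants.

## 5 Concluding remarks

We have shown that the bounds of [12] cannot be replaced by a running time polynomial in the input length and $\log(1/\sigma)$ for singularity degree two, unless rounding is solvable in polynomial time in general. For identification, the corresponding improvement would put SDF in P. Tame instances have $\sigma\ge1$ and admit $\gamma=1/4$, so of the three parameters only $c$ can account for their difficulty.

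Two questions remain. Our instances have a large subspace $\mathcal T$, so the results do not cover bounded $\dim\mathcal T$. We also do not know whether Theorem 3 holds with $n_{\mathcal B}=1$.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006, 2009.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] A. Bhardwaj, C. Chen, and V. Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

[4] M. Bodirsky, G. Loho, and M. Skomra. Reducing stochastic games to semidefinite programming. arXiv:2411.09646, 2024.

[5] F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Archive for Rational Mechanics and Analysis*, 24:82–90, 1967.

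[6] R. Byers and H. Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. *SIAM Journal on Matrix Analysis and Applications*, 30(2):822–843, 2008.

[7] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

[8] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM Journal on Optimization*, 11(2):320–340, 2000.

[9] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[10] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[11] A. Mohammad-Nezhad and T. Terlaky. On the identification of optimal partition for semidefinite optimization. ISE Technical Report 17T-008, Lehigh University, 2017.

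[12] A. Mohammad-Nezhad and T. Terlaky. A rounding procedure for semidefinite optimization. ISE Technical Report 17T-009, Lehigh University, 2017.

[13] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Review*, 58(3):461–493, 2016.

[14] R. O'Donnell. SOS is not obviously automatizable, even approximately. In *Proceedings of ITCS*, 2017.

[15] G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[16] P. Raghavendra and B. Weitz. On the bit complexity of sum-of-squares proofs. In *Proceedings of ICALP*, 2017.

[17] M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77:129–162, 1997.

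[18] S. Sremac, H. J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[19] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

[20] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156(11):2070–2078, 2008.

[21] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57:325–335, 1992.
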